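# Random Features in Distributional Random Forests: Reaching and Passing the Lipschitz Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributional Random Forest (DRF) of Ćevid et al. (2022) estimates a conditional distribution from trees that maximize a random Fourier approximation of the Maximum Mean Discrepancy (MMD). Its known convergence rate makes no use of this criterion and is very slow. We analyze the criterion itself. Under the original assumptions on the data, we obtain a larger bias exponent for almost every model, in the sense of prevalence, at almost every test point. With enough candidate variables and a suitable leaf size, DRF attains the Lipschitz minimax rate $n^{-1/(p+2)}$ for $p$ covariates, with no logarithmic factor. We then show that the random features, introduced to save computing time, also improve the rate. For every $p\ge2$ and almost every smooth model, they make the first-order bias cancel across trees, and the integrated error is $O(n^{-2/(p+5)}\log^6n)$. On one such model, the same forest with the exact MMD criterion is no faster than $n^{-1/(p+2)}$, up to logarithms, at any leaf size $o(n)$.

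## 1 Introduction

Many questions about a heterogeneous population concern quantiles, correlations or tail probabilities within a small subgroup. DRF answers all of them from one fit, by weighting the training responses according to their relevance for a test point. The accuracy of every answer therefore depends on how quickly this weighted distribution approaches the true conditional distribution.

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)\in[0,1]^p\times\mathbb R^d$, where $X$ has a density $f$ bounded away from zero and infinity. Let $k$ be a continuous kernel with $k(y,y)\le1$, reproducing kernel Hilbert space $\mathcal H$ and feature map $\varphi$. Assume that the embedding $\mu(x)=\mathbb E[\varphi(Y)\mid X=x]$ is Lipschitz. The main theorem of Ćevid et al. (2022) states that the DRF estimate satisfies

$$\|\hat\mu_n(x)-\mu(x)\|=O_p(n^{-\gamma}),\qquad \gamma=\min\Big\{\frac{1-\beta}2,\ \frac{\beta\pi}{2p}\,\frac{\log(1/(1-\alpha))}{\log(1/\alpha)}\Big\}.\tag{1}$$

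Here the subsamples have size of order $n^\beta$, each child receives at least a fraction $\alpha\le0.2$ of its parent, and each coordinate is cut with probability at least $\pi/p$. For $p=10$ and $\alpha=0.1$, the second exponent is at most $0.0023\beta$.

In this paper we show that DRF typically does much better. In this example, the second exponent becomes $\beta/12$ when the number of candidate variables follows the Poisson rule of DRF with mean 10. Larger leaves give the rate $n^{-1/12}$. For smooth models, a suitably tuned DRF has integrated error $n^{-2/15}$, up to logarithms.

### 1.1 Related work and our contribution

The bias exponent in (1) comes from Wager and Athey (2018). It also underlies the central limit theorem of Näf et al. (2023), and Kundu and Linero (2026) carry the consistency theory over to functional responses. Assumptions on balance and random splitting alone cannot give the minimax rate (Klusowski, 2021; Bettinger et al., 2026). That rate, $n^{-1/(p+2)}$ (Stone, 1980), can be recovered by changing the algorithm: Zhang et al. (2024) cycle through the coordinates, and Bettinger et al. (2026) constrain the cell shapes, at the cost of a logarithm.

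For greedy trees with scalar responses, rates are known under a sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023). Xu et al. (2026) obtain locally adaptive pointwise rates under structural assumptions, and Vu and Watson (2026) obtain minimax rates over a spectral class under an assumed gain condition. Lin and Jeon (2006) observed that greedy cuts adapt side lengths to partial derivatives. Mei et al. (2026) study, for population trees, how greedy choice among random candidates stabilizes the allocation of cuts.

Averaging over shifted partitions is known to remove first-order bias for histograms (Scott, 1985) and for forests built independently of the data (Arlot and Genuer, 2014; Mourtada et al., 2020). Ćevid et al. (2022) suggested, without proof, that using few random features might help by making the trees more independent.

Our contribution has three parts. First, we improve (1) under its own assumptions on the data, outside a negligible set of models and test points. Second, we prove that the random features shift the partitions enough for the first-order bias to cancel, in every dimension $p\ge2$. Finally, we show that this gain can disappear when the exact MMD is used. To our knowledge, none of these results is in the literature.

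Several tools are borrowed. Genericity is expressed through prevalence (Hunt et al., 1992; Anderson and Zame, 2001), which is close in spirit to the smoothed analysis of greedy trees (Brutzkus et al., 2020). The effect of several candidates resembles balanced allocation (Azar et al., 1999). We also use the cube-root fluctuations of greedy cuts (Bühlmann and Yu, 2002) and the Gaussian integration by parts of Malliavin calculus (Nualart, 2006).

## 2 Method

### 2.1 Forest Building

Each tree is grown as follows.

- **(F1)** (*Subsampling and honesty*) A subsample of size $s_n=2s\le n$ is drawn without replacement and divided at random into a building half and a populating half.
- **(F2)** (*Regularity*) Fix $0<\alpha\le0.2$ and an integer $1\le\kappa\le s$. A node is split if and only if it contains at least $2\kappa$ populating points. A cut is *admissible* if each child receives at least $\kappa$ of them, and at least a fraction $\alpha$.
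- **(F3)** (*Candidates*) Each node draws $M$ from a fixed law on $\{1,\dots,p\}$, and then a uniformly random set of $M$ coordinates.
- **(F4)** (*Greedy choice*) The node takes an admissible cut along a candidate that maximizes (2) below on the building half. Ties are resolved by a fixed measurable rule that ignores the populating responses and the order of the observations.

For fixed $\kappa$ and $\pi=\mathbb P(M=1)>0$, this forest has the properties (P1)–(P5) under which (1) is stated. As in Wager and Athey (2018), regularity refers to the populating half.

### 2.2 Weighting Function

Let $L(x)$ be the leaf containing $x$, and let $T(x)$ be the average of $\varphi(Y_i)$ over its populating points. The average of $N$ such trees is $\hat\mu_n(x)=\sum_iw_i(x)\varphi(Y_i)$. We allow $N=\infty$, which is the estimator in (1).

### 2.3 Distributional Metric

Each node independently draws a feature map $\psi_\omega$ with values in the unit ball of a separable Hilbert space, such that $\mathbb E_\omega\langle\psi_\omega(y),\psi_\omega(y')\rangle=k(y,y')$. If a cut sends $n_L$ building points left and $n_R$ right, its criterion is

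$$\frac{n_Ln_R}{(n_L+n_R)^2}\Big\|\frac1{n_L}\sum_{\rm left}\psi_\omega(Y_i)-\frac1{n_R}\sum_{\rm right}\psi_\omega(Y_i)\Big\|^2,\tag{2}$$

or zero if $n_Ln_R=0$. The *exact criterion* has $\psi_\omega=\varphi$. The *Fourier criterion*, the default of DRF, has a Gaussian kernel and

$$\psi_\omega(y)=B^{-1/2}\big(e^{i\omega_l^Ty}\big)_{l\le B},\qquad \omega_1,\dots,\omega_B\ \text{i.i.d. from }\nu=N(0,\sigma^{-2}I_d).$$

We assume that some $y_0,y_1$ satisfy $\psi_\omega(y_0)\ne\psi_\omega(y_1)$ almost surely. This holds for the Fourier criterion, and for the exact criterion whenever $k$ is not constant.

The correspondence $\varphi(y)\mapsto\psi_\omega(y)$ extends to a linear map $g\mapsto g^\omega$ on $\mathcal H$ with $\mathbb E_\omega\|g^\omega\|^2=\|g\|^2$. For $\mu$ we use the version $\mu^\omega(u)=\mathbb E[\psi_\omega(Y)\mid X=u]$.

## 3 Theoretical Results

We first state conditions under which the criterion detects the variation of $\mu$, and show that they hold for almost every model. We then give the rates. All proofs are in Appendix A.

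### 3.1 Nondegenerate Models

A *box* is a set $R=\prod_j[u_j,u_j+\ell_j]\subset[0,1]^p$. It is *flat* in direction $j$ if $\ell_j=0$, and we put $D(R)=\max_j\ell_j$. Let $\lambda_R$ be the law on $[0,1]^p$ with density proportional to $z\mapsto f(u+\ell\odot z)$, where $\odot$ is the coordinatewise product. For $U\sim\lambda_R$ and $X_R=u+\ell\odot U$, define

$$a_R(j,c)=\mathbb P(U_j\le c),\qquad \Gamma_R(j,c)=\operatorname{Cov}\big(1\{U_j\le c\},\mu(X_R)\big).$$

Define $\Gamma_R^\omega$ in the same way from $\mu^\omega$. The population version of (2), for a cut at relative position $c$ along side $j$, is $\|\Gamma_R^\omega\|^2/(a_R(1-a_R))$.

We call a test point $x$ *regular* if the following hold.

- **(R1)** The map $R\mapsto\lambda_R$ is continuous in total variation on the boxes containing $x$.
- **(R2)** $\mu$ is differentiable at $x$, and $(\partial_j\mu(x))^\omega\ne0$ almost surely for every $j$.
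- **(R3)** For every box $R\ni x$ and every $j$ with $\ell_j>0$, almost surely some $c$ has $\alpha<a_R(j,c)<1-\alpha$ and $\Gamma^\omega_R(j,c)\ne0$.

For the faster rate we take the Gaussian kernel, put $\phi(u,w)=\mathbb E[e^{iw^TY}\mid X=u]$, and write $\partial_j$ for the derivative in $u_j$.

- **(S1)** $f$ and $\phi$ are infinitely differentiable, and each partial derivative is bounded.
- **(S2)** $\Gamma_R(j,c)\ne0$ whenever $\ell_j>0$ and $a_R(j,c)=1/2$.
- **(S3)** For every $u$, the $2p$ functions $|\partial_j\phi(u,\cdot)|^2$ and $\partial_j|\partial_j\phi(u,\cdot)|^2$, $j\le p$, are linearly independent.

Fix $f$. A *model* is a family $\mathsf P=(\mathsf P_u)$ of conditional laws of $Y$. A property holds for *almost every* model in a convex class if the class contains a family $\mathsf P^t$, affine in a parameter $t$ ranging over a finite-dimensional cube, with the following feature. For every $\mathsf P$ in the class and every $\epsilon\in(0,1]$, the mixture $(1-\epsilon)\mathsf P+\epsilon\mathsf P^t$ has the property for Lebesgue-almost every $t$. An arbitrarily small random perturbation of any model then has the property with probability one.

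**Proposition 1.** *(a) For almost every model with Lipschitz $\mu$, almost every $x$ is regular. (b) If $f$ is smooth, then almost every model satisfying (S1) also satisfies (S2) and (S3).*

### 3.2 Convergence for Lipschitz Models

Let $\rho_m$ be the probability that the candidates meet a given set of $m$ coordinates. Call $\theta\in(0,1/p]$ *feasible* if

$$\rho_m2^{\theta-1/m}+(1-\rho_m)\alpha^{-\theta}<1\qquad(1\le m<p).\tag{3}$$

**Theorem 2.** *Let the law of $\psi_\omega$ be fixed, let $x$ be regular and let $\theta$ be feasible. There is a constant $C$, independent of $n,s,\kappa,N$, such that*

$$\mathbb E\|\hat\mu_n(x)-\mu(x)\|\le\sqrt{\frac1\kappa\Big(\frac{s_n}n+\frac1N\Big)}+C\Big(\frac\kappa s\Big)^{\theta}+Cs^{-\theta/(1+2\theta)}.$$

The theorem covers the exact criterion and the Fourier criterion with any fixed $B\ge1$.

**Corollary 3.** *The value $\theta=1/(2p\log(1/\alpha))$ is always feasible. The value $\theta=1/p$ is feasible if $M\equiv p$, or if*

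$$2p(\alpha^{-1/p}-1)\,\mathbb E[1/M]<1.\tag{4}$$

*At a regular point, the following hold.*

*(a) If $\kappa$ is fixed, $s_n\asymp n^\beta$ and $N=\infty$, then for every feasible $\theta$ the rate in (1) holds with*

$$\gamma=\min\Big\{\frac{1-\beta}2,\ \frac{\beta\theta}{1+2\theta}\Big\}.$$

*(b) If $1/p$ is feasible, $s_n\asymp n$ and $\kappa\asymp n^{2/(p+2)}$, then $\mathbb E\|\hat\mu_n(x)-\mu(x)\|=O(n^{-1/(p+2)})$ for every $N$.*

Even the value that is always feasible multiplies the second exponent in (1) by more than $2.7/\pi$. With $\theta=1/p$ that exponent is $\beta/(p+2)$, free of $\alpha$ and $\pi$. For $\alpha=0.1$, condition (4) holds whenever $M\ge6$. It also holds in the example of Section 1, where $M=\min(\max(\mathrm{Poisson}(10),1),10)$ and the left side is below $0.7$.

### 3.3 Faster Convergence from Random Features

In a small node, the population cut along side $j$ lies approximately at the relative position

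$$\frac12+\frac{\ell_j}{24}\,\partial_j\log(fA_j),\qquad A_j(u,\omega)=\frac1B\sum_{l\le B}|\partial_j\phi(u,\omega_l)|^2.$$

Under (S3), the second term is random. Near the top of the tree it moves the cuts by much more than the width of a leaf. The position of $x$ in its leaf then varies from tree to tree, and the first-order errors average out.

**Theorem 4.** *Let $p\ge2$ and assume (S1)–(S3). Use the Fourier criterion with $B=\lceil\log^2n\rceil$, and let $M\equiv p$, $s_n\asymp n$, $\kappa\asymp n^{5/(p+5)}$ and $N\ge n^{2/(p+5)}$. Then*

$$\int_{[0,1]^p}\mathbb E\|\hat\mu_n(x)-\mu(x)\|\,dx=O\big(n^{-2/(p+5)}\log^6n\big).$$

This is polynomially faster than $n^{-1/(p+2)}$ for every $p\ge2$, and it needs no random-split assumption. The next result shows that smoothness and subsampling alone do not produce the gain.

**Theorem 5.** *For every $p\ge2$, there is a model satisfying (S1)–(S3) on which the forest with the exact Gaussian criterion, $M\equiv p$ and $s_n\asymp n$ satisfies, for every $N$, every sequence $\kappa=o(n)$ and all large $n$,*

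$$\int_{[0,1]^p}\mathbb E\|\hat\mu_n(x)-\mu(x)\|\,dx\gtrsim n^{-1/(p+2)}(\log n)^{-(p+3)/2}.$$

### 3.4 Rates for the Induced Estimates

**Corollary 6.** *Let $g:\mathbb R^d\to[-1,1]$ be measurable, with $m_g(x)=\mathbb E[g(Y)\mid X=x]$. The bound of Theorem 2 also holds for $|\sum_iw_i(x)g(Y_i)-m_g(x)|$ if $m_g$ is Lipschitz. So does the bound of Theorem 4 if $m_g$ is twice continuously differentiable.*

The function $g$ need not belong to $\mathcal H$. In particular, this gives rates for conditional distribution functions.

## 4 Conclusion

Greedy choice keeps the cells of DRF well shaped, which yields the Lipschitz minimax rate. Random features shift the cells between trees, which lets the forest pass that rate on smooth models.

The results have limits. Their constants depend on the model, and in Theorem 2 on the test point. Unlike (1), they leave out some models. The exceptional set is negligible in the sense of Section 3.1, but it contains models with irrelevant covariates and, for Theorem 4, scalar location models. Finally, the exponent $2/(p+5)$ falls short of the minimax exponent $2/(p+4)$ for twice differentiable functions, and we do not know whether another tuning closes this gap.

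## Appendix A. Derivations and Proofs

### A.1 Preliminaries

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n,s,\kappa,N$, nor on $B$ in Section A.4. We write $P(R)=\mathbb P(X\in R)$ and identify nodes with their closures in population quantities. For a box of positive volume, put

$$\Delta^\omega(R)=\frac1{P(R)}\max\sup_{R'\subset R}\Big\|\frac1s\sum_i\xi_i1\{X_i\in R'\}-\mathbb E[\xi1\{X\in R'\}]\Big\|.$$

The supremum is over products of intervals. The maximum is over the two halves of the subsample and over $\xi\in\{1,\varphi(Y),\psi_\omega(Y)\}$.

Let $\hat G$ and $G$ be the square roots of (2) and of its population version. Let $\hat a$ be the share of the node's points, in either half, that a cut sends left. If $\Delta^\omega(R)$ is below a small constant, then

$$|\hat a-a_R|\lesssim\Delta^\omega(R)\ \text{ at all cuts},\qquad |\hat G-G|\lesssim\Delta^\omega(R)\ \text{ at admissible cuts},\tag{5}$$

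because the denominators involved are bounded below.

**Lemma 7.** *Fix $\omega$. (a) $\mathbb E\Delta^\omega(R)^2\lesssim1/(sP(R))$. (b) With probability at least $1-s^{-5}$, all boxes satisfy $sP(R)\Delta^\omega(R)\lesssim\log s\,\sqrt{1\vee sP(R)}$.*

*Proof.* We use the Hoeffding and Bernstein inequalities for bounded independent vectors, which hold in Hilbert space with dimension-free constants (Pinelis, 1994).

(a) Symmetrize and condition on the data, with $m$ points in $R$. The Rademacher process indexed by $R'$ has sub-Gaussian increments in the metric $\#\{i:X_i\in R'\triangle R''\}^{1/2}$. Rounding endpoints to empirical quantiles gives a $t\sqrt m$-net of size $(C/t)^{4p}$. Chaining bounds the second moment of the supremum by $Cm$, and $\mathbb Em=sP(R)$.

(b) For boxes with endpoints in $s^{-1}\mathbb Z$, apply Bernstein's inequality and a union bound. Any box differs from a grid box by a subset of $2p$ grid slabs of width $1/s$, each of which then contains $O(\log s)$ points. ∎

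For probability measures $\lambda,\lambda'$ and bounded $\mathcal H$-valued functions $g,\tilde g$, we also have

$$\mathbb E_\omega\sup_E\|\operatorname{Cov}_\lambda(1_E,g^\omega)-\operatorname{Cov}_{\lambda'}(1_E,\tilde g^\omega)\|\le\sup\|g-\tilde g\|+2\|\lambda-\lambda'\|_1\sup\|\tilde g\|.\tag{6}$$

Indeed, write the covariance as $\int(1_E-\lambda(E))g^\omega d\lambda$ and replace $g$, $d\lambda$ and $\lambda(E)$ one at a time.

### A.2 Proof of Proposition 1

**Part (a).** By the strong differentiation theorem (Jessen et al., 1935), the averages of a bounded measurable function over boxes containing $x$ and shrinking to it converge to its value at almost every $x$. Apply this to $z_J\mapsto\|f(z_J,\cdot)-F\|_{L^1}$, for each set $J$ of coordinates and each $F$ in a countable dense subset of $L^1$. For almost every $x$, it follows that the averages of $\|f(z_J,\cdot)-f(x_J,\cdot)\|_{L^1}$ over boxes shrinking to $x_J$ tend to zero.

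Let boxes $R_i\ni x$ of positive volume converge to $R$, whose flat directions form $J$. We may then replace $f$ by $f(x_J,\cdot)$ in $\lambda_{R_i}$ with an error $o(1)$. Continuity of translations and dilations in $L^1$ gives $\lambda_{R_i}\to\lambda_R$. Boxes of positive volume are dense, so (R1) follows. Moreover, a Lipschitz map from $[0,1]^p$ to a Hilbert space is differentiable almost everywhere (Benyamini and Lindenstrauss, 2000).

For $t$ in a small cube, let $\mathsf P^t_u$ put mass $\frac12+\sum_j\sum_{l=1}^{2p+1}t_{jl}u_j^l$ on $y_1$ and the rest on $y_0$, and consider $(1-\epsilon)\mathsf P+\epsilon\mathsf P^t$. Fix $x$ as above, a coordinate $j$, the rows $t_{i\cdot}$ with $i\ne j$, and $\omega$ with $e=\psi_\omega(y_1)-\psi_\omega(y_0)\ne0$. Then $(\partial_j\mu(x))^\omega$ vanishes only for $t_{j\cdot}$ in a hyperplane.

Suppose that, for some $R\ni x$ with $\ell_j>0$, the function $\Gamma_R^\omega(j,\cdot)$ vanishes on an interval. Differentiation in $c$ shows that $\mathbb E[\mu^\omega(X_R)\mid U_j]$ is almost everywhere constant there. On the corresponding sub-box $R'$,

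$$\operatorname{Cov}\big((X_{R'})_j^l,\langle\mu^\omega(X_{R'}),e\rangle\big)=0,\qquad l=1,\dots,2p+1.$$

This is a linear system in $t_{j\cdot}$. Its matrix is a positive multiple of the covariance matrix of the monomials, so it is invertible. Given the flat directions of $R'$, whose positions are fixed by $x$, the coefficients are locally Lipschitz in the at most $2p$ remaining endpoints, being built from integrals of fixed bounded functions. The solutions therefore form a null set in $\mathbb R^{2p+1}$.

The set of $(t,x,\omega)$ for which some $R'$ solves the system is measurable, since the equations are continuous in $R'$ on finitely many $\sigma$-compact sets. Fubini's theorem gives (R2) and (R3) for almost every $(t,x)$.

**Part (b).** Let $m=6p+1$ and choose frequencies such that $0,\pm w_1,\dots,\pm w_m$ are distinct. By linear independence of the corresponding trigonometric functions, there are finitely supported signed measures $\varsigma_l$ of total mass zero with $\hat\varsigma_l(w_i)=1\{i=l\}$. Let $Q$ be uniform on the union of their supports. For $(t,t')$ in a small cube, perturb with the model

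$$Q+\sum_{j,l}(t_{jl}u_j+t'_{jl}u_j^2)\varsigma_l .$$

At a median cut, $\Gamma_R(j,c)$ is the sum of a term free of $t_{j\cdot}$ and a nonzero multiple of $\sum_lt_{jl}\int\varphi\,d\varsigma_l$. These $m$ embeddings are linearly independent. The equation $\Gamma_R(j,c)=0$ thus determines $t_{j\cdot}$ as a locally Lipschitz function of $R$ on $\{\ell_j>0\}$. Since $m>2p$, (S2) fails only on a null set.

Let $\Psi(u,w)\in\mathbb R^{2p}$ list the functions in (S3). If (S3) fails, some $u$ and some unit vector $z$ satisfy $z^T\Psi(u,w_l)=0$ for all $l$. For fixed $(u,z)$, the $l$-th equation is a quadratic in $(t_{\cdot l},t'_{\cdot l})$ alone. With $y_j=t_{jl}+2u_jt'_{jl}$ and $y_j'=2t'_{jl}$, its quadratic part is $\epsilon^2\sum_j(z_jy_j^2+2z_{p+j}y_jy_j')$, whose norm is bounded below. Hence the quadratic is $O(\eta)$ only on a set of measure $O(\eta^{1/2})$. A union over an $\eta$-net of $(u,z)$ bounds the measure of the exceptional parameters by $O(\eta^{m/2-3p})$, which tends to zero. ∎

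### A.3 Proofs of Theorem 2 and Corollary 3

Put $\Delta=\mathbb E_\omega\Delta^\omega$. Given $K_1,K_2$, call a nonempty proper set $J$ of coordinates *separated* in $R$ if

$$\min_{j\in J}\ell_j\ge K_1\max_{j\notin J}\ell_j\qquad\text{and}\qquad\min_{j\in J}\ell_j\ge D(R)/K_2 .$$

**Lemma 8.** *Let $x$ be regular and $0<\delta<\alpha/2$. There is $K_1\ge1$ such that, for every $K_2\ge1$, there are $r,r',\eta>0$ with the following property. Condition on the subsample, and let $R\ni x$ be a node with $P(R)\ge2\kappa/(\alpha s)$ and $\Delta(R)\le\eta D(R)$. Then $R$ is split, and each child has at least a share $\alpha-\delta$ of its mass. Outside a set of $\omega$ of probability at most $\delta$:*

*(i) If $D(R)\le r$ and the candidates meet a separated set $J$, the cut is along a coordinate in $J$, and both $c$ and $a_R$ are within $\delta$ of $1/2$.*

*(ii) If $D(R)>r$ and a given longest side is a candidate, the side that is cut has length at least $r'$.*

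*Proof.* For small $\eta$, the node has at least $\kappa/\alpha$ populating points. It is therefore split, and admissibility reduces to the constraint on fractions. The claim about masses follows from (5).

(i) By (R2), choose $b\le1$ such that all $b_j=\|(\partial_j\mu(x))^\omega\|$ lie in $[b,1/b]$ with probability at least $1-\delta/2$. Put $K_1=2/b^2$. Apply (6) with $\lambda'$ uniform, $g=\mu(X_R)-\mu(x)$ and $\tilde g$ its linearization. By (R1), as $D=D(R)\to0$, we get $a_R(j,c)=c+o(1)$ and

$$\mathbb E_\omega\sup_{j,c}\big\|\Gamma_R^\omega(j,c)+\tfrac12c(1-c)\ell_j(\partial_j\mu(x))^\omega\big\|=o(D).$$

Fix $\epsilon>0$. For small $r,\eta$, Markov's inequality and (5) show that, with probability at least $1-\delta/2$, all admissible cuts satisfy

$$\big|\hat G(j,c)-\tfrac12\sqrt{c(1-c)}\,\ell_jb_j\big|\le\epsilon D .$$

Let $j$ maximize $\ell_jb_j$ among the candidates. By separation, $j\in J$, $\ell_jb_j\ge bD/K_2$, and $\ell_ib_i\le\ell_jb_j/2$ for $i\notin J$. The midpoint of side $j$ is admissible, so the chosen cut $(i,c)$ has

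$$2\sqrt{c(1-c)}\,\ell_ib_i\ge(1-8\epsilon K_2/b)\,\ell_jb_j .$$

For small $\epsilon$ this gives (i).

(ii) By (R1) and (6), the map $R\mapsto\Gamma_R^\omega$ is continuous in the norm $\mathbb E_\omega\sup_{j,c}\|\cdot\|$ on the compact set of boxes containing $x$. By (R3) and a finite cover, there is $b'>0$ such that, whenever $\ell_j\ge r$, with probability at least $1-\delta/3$ some cut along $j$ has $a_R\in[\alpha+b',1-\alpha-b']$ and $\|\Gamma^\omega_R\|\ge b'$. For small $\eta$ that cut is admissible, and it has $G\ge2b'$.

Also, $\Gamma^\omega_R(i,\cdot)=0$ if $\ell_i=0$. By uniform continuity there is $r'$ such that, with probability at least $1-\delta/3$, all admissible cuts along sides shorter than $r'$ have $G\le b'$. Finally, for small $\eta$, (5) gives $|\hat G-G|<b'/2$ with probability at least $1-\delta/3$. ∎

**Proof of Theorem 2.**

*Step 1: reduction to the diameter.* Split $T(x)-\mu(x)$ into the leaf averages of $\varphi(Y_i)-\mu(X_i)$ and of $\mu(X_i)-\mu(x)$. By honesty, the first is centered and has second moment at most $1/\kappa$. Its average over all trees is a U-statistic of order $s_n$, so its second moment is at most $s_n/(n\kappa)$ (Hoeffding, 1948, applied in an orthonormal basis). Using $N$ trees adds at most $1/(N\kappa)$. The second average is $O(D(L(x)))$. It remains to prove

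$$\mathbb ED(L(x))\lesssim h:=\max\{(\kappa/s)^\theta,\ s^{-\theta/(1+2\theta)}\}.$$

Choose $\theta'>\theta$ satisfying the inequalities (3), with $\theta'<1/p$ if $\theta<1/p$. Put $v=(2/\alpha)h^{\max(p,1/\theta')}$, so that $v\ge2\kappa/(\alpha s)$. By (3), we can choose $\delta,\epsilon>0$ such that, with $\Lambda=(\alpha-\delta)^{-\theta'}$ and $\rho_m'=(1-\delta)\rho_m$,

$$\rho_m'\frac{(1/2+\delta)^{1/m}}{(1/2-\delta)^{\theta'}}+(1-\rho'_m)\Lambda\le1-2^p\Lambda\epsilon\quad(m<p),\qquad(\delta+1-\rho_1')\Lambda\le1.\tag{7}$$

Take $K_1$ from Lemma 8, and set $E=\log(1/\epsilon)$, $K=pE+\frac12\log K_1$ and $K_2=e^{2p(K+E)}$. This fixes $r,r',\eta$.

*Step 2: a potential for the shape.* For nonempty $J$, put

$$\Phi_J=e^{K|J|}\prod_{j\in J}\ell_j^{1/|J|},\qquad\Phi=\sum_J\Phi_J\ge D .$$

We claim that every proper $J$ with $\Phi_J\ge\epsilon\Phi$ is separated. Let $m=|J|$ and let $y$ be the mean of $\log\ell_j$ over $J$. Comparing $\Phi_J$ with $\Phi_{J\cup\{i\}}$ and $\Phi_{J\setminus\{j\}}$ gives

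$$\log\ell_i\le y-(m+1)(K-E)\quad(i\notin J),\qquad\log\ell_j\ge y-(m-1)(K+E)\quad(j\in J).$$

The second inequality is trivial if $m=1$. Hence $\log(\ell_j/\ell_i)\ge2K-2mE\ge\log K_1$. Also $\log D\le mK+y+E$, so $\ell_j\ge D/K_2$. This proves the claim.

*Step 3: the drift.* Condition on the subsample, and let $R_t$ be the node of depth $t$ containing $x$. Let $\tau$ be the first $t$ with $P(R_t)\le v$ or $\Delta(R_t)>\eta D(R_t)$. By Lemma 8, the path does not end before $\tau$.

Let $N_t$ count the cuts above $R_t$ along sides of length at least $r'$. Before $\tau$, each cut removes at least a share $\alpha/2$ of the mass, and hence a fixed share of the side that is cut. Thus $N_\tau$ is bounded by a constant. Put

$$V_t=\Phi(R_t)P(R_t)^{-\theta'}\delta^{N_t}.$$

For $t<\tau$, no $\Phi_J$ increases, and $P^{-\theta'}$ grows by a factor of at most $\Lambda$. If $D(R_t)>r$, Lemma 8(ii) and the last inequality of (7) show that $V_t$ does not increase in conditional expectation.

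If $D(R_t)\le r$, Lemma 8(i) and (7) show that each separated term contracts in conditional expectation by the factor $1-2^p\Lambda\epsilon$. By Step 2, the other proper terms contribute at most $2^p\Lambda\epsilon V_t$ to $V_{t+1}$. The term of the full set has $\Phi_J\asymp P(R_t)^{1/p}$. In both cases,

$$\mathbb E[V_{t+1}\mid R_0,\dots,R_t]\le V_t+CP(R_t)^{1/p-\theta'} .$$

Before $\tau$, the masses decrease geometrically and exceed $v$. Summing gives $\mathbb EV_\tau\lesssim1+v^{1/p-\theta'}$, and therefore

$$\mathbb E[D(R_\tau);\,P(R_\tau)\le v]\lesssim v^{\theta'}\,\mathbb EV_\tau\lesssim v^{\theta'}+v^{1/p}\lesssim h .$$

*Step 4: stopping because of noise.* Group the boxes $R\ni x$ with $P(R)>v$ into classes by rounding each side length up to a power of two. Each class lies in one box $Q$ with $P(Q)\asymp P(R)$, so $\Delta(R)\lesssim\Delta(Q)$. Let $\bar D$ be the largest rounded length. By Lemma 7(a), the class contains a box with $\Delta(R)>\eta D(R)$ with probability $O(1/(sv\bar D^2))$. Hence

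$$\mathbb E[D(R_\tau);\,P(R_\tau)>v]\lesssim h+\frac h{svh^2}\sum_{\text{classes with }\bar D>h}\frac h{\bar D}.$$

If $\theta<1/p$, there are $O(1+\log^ps)$ classes, while $svh^2$ is at least a positive power of $s$. If $\theta=1/p$, then $svh^2\ge1$. In that case $P(R)\gtrsim h^p$ leaves $O((1+l)^p)$ classes with $\bar D\in(2^lh,2^{l+1}h]$, so the sum is bounded. In both cases the right side is $O(h)$. Since $L(x)\subset R_\tau$, the theorem follows. ∎

**Proof of Corollary 3.** We use $1-2^{-y}\ge y/2$ on $[0,1]$. Since $\rho_m\ge m/p$, the left side of (3) is at most $\alpha^{-\theta}(1-1/(2p))$. This proves the first claim. If $M\equiv p$, then $\rho_m=1$ and (3) holds at $1/p$.

For (4), put $z=(p-m)/m$. Given $M$, the probability of missing $m$ given coordinates is at most $(1+1/z)^{-M}\le z/(z+M)$. This is concave in $1/M$, so Jensen's inequality gives $(1-\rho_m)/\rho_m\le z\,\mathbb E[1/M]$. Under (4),

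$$(1-\rho_m)(\alpha^{-1/p}-1)<\rho_m\frac z{2p}\le\rho_m(1-2^{1/p-1/m}),$$

which is (3) at $1/p$. Parts (a) and (b) follow by substitution. ∎

### A.4 Proof of Theorem 4

In this section $v=2\kappa/s$ and $h=v^{1/p}\asymp n^{-1/(p+5)}$, and $\operatorname{ctr}R$ is the center of $R$. We show that the law of a population cut depends smoothly on the node, deduce that population leaves are nearly centered on average, and compare them with the actual leaves.

**The population cut.** The covariance $\operatorname{Cov}(1\{U_j\le c\},\phi(X_R,w))$ is smooth in $(c,u,\ell,w)$ with bounded derivatives, and it vanishes when $\ell_j=0$. Its quotient by $\ell_j$ is therefore smooth as well. The population criterion can thus be written as $\ell_j^2q_j(c,R,\omega)$. For $c$ bounded away from 0 and 1, the function $q_j$ is an average of $B$ smooth functions with bounded derivatives, one for each $\omega_l$.

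Let $\bar f$ be the marginal density along side $j$, and $\bar\phi$ the conditional mean of $\phi$ given that coordinate. Taylor expansion at the midpoint gives

$$a_R=c-\tfrac12\ell_jc(1-c)\bar f'/\bar f+O(\ell_j^2),$$

and shows that the means of $\phi$ in the two children differ by

$$\tfrac12\ell_j\big\{\bar\phi'+\tfrac13\ell_j(c-\tfrac12)(\bar\phi''-\bar\phi'\bar f'/\bar f)\big\}+O(\ell_j^3).$$

Thus $q_j$ is a multiple of $c(1-c)$ when $\ell_j=0$. At $\ell=0$,

$$q_j=\tfrac14c(1-c)A_j,\qquad\partial_{\ell_j}\partial_cq_j\big|_{c=1/2}=\tfrac1{48}(\partial_jA_j+A_j\,\partial_j\log f).\tag{8}$$

With $\Psi$ as in Section A.2, let $\Theta(\omega)$ be the minimum of the following averages:

- $q_j$ at the median cut, over all $(j,R)$ with $\ell_j=D(R)$;
- $B^{-1}\sum_l|\nabla_w\,z^T\Psi(u,\omega_l)|^2$, over all $u$ and all unit vectors $z$.

Their means are positive. For the first family, use (S2), and (S3) when $\ell=0$. For the second, use (S3) and $\Psi(u,0)=0$. By compactness, the means are at least $4b$ for some $b>0$. Hoeffding's inequality on a finite net shows that $\mathbb P(\Theta<2b)$ is exponentially small in $B$, and hence $O(n^{-5})$.

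Fix a small constant $r$. On $\{\Theta>b/2,\ D(R)\le r\}$, equation (8) shows that $\partial_c^2q_j$ is negative and bounded away from zero on $[\alpha/4,1-\alpha/4]$. Write the maximum of $q_j$ there as $\bar q_j$ and the maximizer as $c_j=\frac12+\ell_j\zeta_j$. Put

$$\Xi_R(\omega)=(\log\bar q_j,\ \zeta_j)_{j\le p}\in\mathbb R^{2p}.$$

By the implicit function theorem, and since $c_j=1/2$ when $\ell_j=0$, this is a smooth function of $(R,\omega)$ with bounded derivatives. Every partial derivative involving $\omega$ is $O(1/B)$, because this is true of $q_j$.

At $\ell=0$, (8) gives $\Xi_R=(\log(A_j/16),\frac1{24}\partial_j\log(fA_j))_j$. By the definition of $\Theta$, its Jacobian in $\omega$ has smallest singular value $\gtrsim B^{-1/2}$. Changing $\ell$ moves this Jacobian by $O(rB^{-1/2})$ in operator norm. For small $r$, the lower bound therefore holds whenever $D(R)\le r$.

When considering laws, we give $\Xi_R$ a separate dummy value on $\{\Theta\le b\}$.

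**Lemma 9.** *Let $R,R'$ have sides at most $r$ and endpoints within $\eta$ of each other. Let $H$ be an affine map of $\mathbb R^{2p}$ whose coefficients are within $\eta$ of those of the identity. Then $H(\Xi_R)$ and $\Xi_{R'}$ are at total variation distance $O(B\eta+n^{-5})$.*

*Proof.* We may assume that $\eta$ is small. Put $Z_t=(1-t)H(\Xi_R)+t\,\Xi_{R'}$, and let $\mathsf J$ be its Jacobian in $\omega$. Then $\|(\mathsf J\mathsf J^T)^{-1}\|\lesssim B$. The vector field

$$V=\mathsf J^T(\mathsf J\mathsf J^T)^{-1}(Z_1-Z_0)$$

has entries and first partial derivatives $O(\eta)$. The cutoff $\chi=\min\{1,(\Theta/b-1)_+\}$ is Lipschitz, and $1-\mathbb E\chi=O(n^{-5})$. For smooth compactly supported $F$ with $|F|\le1$, Gaussian integration by parts gives

$$\frac d{dt}\mathbb E[\chi F(Z_t)]=\mathbb E[\chi V\cdot\nabla_\omega(F\circ Z_t)]=\mathbb E\big[F(Z_t)\{\sigma^2\omega\cdot\chi V-\operatorname{div}(\chi V)\}\big]=O(B\eta).$$

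Integrate over $t\in[0,1]$ and take the supremum over $F$. ∎

**The population tree.** Let $R_0$ be a box whose sides are at most $r$ and bounded below by a positive constant. Grow a tree from $R_0$ with an independent $\omega$ at each node. If $\Theta>b$, cut at $c_j$ along the coordinate with the largest *score* $2\log\ell_j+\log\bar q_j$. Otherwise, halve a longest side.

Only sides $\gtrsim D$ are cut, and always near the middle. Hence all sides of a node are comparable, and masses decrease geometrically. Let $R_t^*$ be the path of $x$, and $L^*(x)$ its first node of mass at most $v$. These leaves partition $R_0$, have sides $\asymp h$ and have depth $O(\log n)$. Let $d_j$ be the distance from $x_j$ to the nearer endpoint of side $j$ of $R_0$, with minimum $d_{\min}$ and maximum $d_{\max}$ over $j$.

**Lemma 10.** *If $d_{\min}\ge C_0h$ for a large constant $C_0$, then:*

*(a) for $h\le\eta\le1$, $\ \mathbb P\big(|\log(P(R_t^*)/v)|\le\eta\text{ for some }t\big)\lesssim\eta\log^4n/d_{\max}$;*

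*(b) $|\mathbb E\operatorname{ctr}L^*(x)-x|\lesssim h^2\log^4n/(d_{\min}d_{\max})$.*

*Proof.* Let $S$ act on coordinate $j$ only, by $z\mapsto o+e^\tau(z-o)$. We use two centers. Either $o$ is the endpoint of side $j$ of $R_0$ nearer to $x_j$, and we put $\eta'=|\tau|$. Or $o=x_j$, and we put $\eta'=|\tau|/d_j$.

We claim that, for small $\eta'$, the paths of $x$ and $Sx$ can be coupled for $O(\log n)$ steps so that they cut the same coordinates, at thresholds related by $S$, except with probability

$$O\big((\eta'+1/n)\log^3n\big).\tag{9}$$

Suppose this has succeeded down to nodes $R$ and $R'$. Their $j$-th endpoints are related by $S$, except for an endpoint $z$ inherited from $R_0$, which they share. For such $z$ we have $|Sz-z|\lesssim\eta'\ell_j^2$. Indeed, with the first center, either $z=o$ or $\ell_j\gtrsim1$. With the second, $d_j\le|z-x_j|\le\ell_j$.

It follows that $\ell_j'/\ell_j=1+O(\eta')$, and that the midpoint of side $j$ of $R'$ is within $O(\eta'\ell_j^2)$ of the image of that of $R$. A threshold equals the midpoint plus $\ell_j^2\zeta_j$. Equal scores and thresholds related by $S$ therefore amount to $\Xi_{R'}=H(\Xi_R)$, for an affine $H$ within $O(\eta')$ of the identity. Lemma 9 couples the next cuts. Since $S$ is increasing, $x$ and $Sx$ enter corresponding children. This proves (9).

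When the coupling succeeds, corresponding log masses differ by $O(\eta')$, and $R'=SR$ as soon as $\ell_j<d_j$.

(a) We may assume that $\eta/d_{\max}$ is small. Take $j$ with $d_j=d_{\max}$, the center $o=x_j$, and $\tau=-5\eta$. The two paths have the same law. If $P(R)\le ve^\eta$, then $R'=SR$, and $\log P(R')=\log P(R)+\tau(1+O(h))$. Hence

$$\mathbb P\big(P(R_t^*)<ve^{-\eta}\big)\ge\mathbb P\big(P(R_t^*)\le ve^{\eta}\big)-O(\eta\log^3n/d_{\max}).$$

Sum over the $O(\log n)$ relevant depths.

(b) Fix $j$ and use the first center, say $o<x_j$. Put $g=h/d_j$. For $|\tau|\lesssim g$, the coupled paths stop together unless a log mass is within $O(g)$ of $\log v$. By (9) and (a), the total variation distance between $L^*(Sx)$ and $SL^*(x)$ is $O(\epsilon)$, where $\epsilon=g\log^4n/d_{\max}$.

The leaves partition the line through $x$ in direction $j$ into intervals. In the coordinate $y=\log(z-o)$, let $I(y)$ be the interval containing $y$, and let $y_0$ correspond to $x$. Near $y_0$ these intervals have length $\asymp g$, and $S$ is the shift by $\tau$. The function

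$$W(y,y')=\mathbb E\big[1\{y'\in I(y)\}/|I(y)|\big]$$

is symmetric, because the intervals form a partition. Therefore

$$\mathbb E\operatorname{ctr}I(y_0)-y_0=\int\tau W(y_0,y_0+\tau)\,d\tau=\frac12\int\tau\{W(y_0+\tau,y_0)-W(y_0,y_0-\tau)\}\,d\tau .$$

The integrand vanishes unless $|\tau|\lesssim g$. The total variation bound makes the expression in braces $O(\epsilon/g)$, so the integral is $O(\epsilon g)$. Finally,

$$(\operatorname{ctr}L^*(x))_j-x_j=d_j\{\operatorname{ctr}I(y_0)-y_0+O(g^2)\},$$

which gives (b). ∎

**The actual tree.** A tree uses at most $s$ draws of $\omega$, which we take from an i.i.d. sequence. Let $\mathcal G$ be the event that $\Theta\ge2b$ and the bound of Lemma 7(b) hold for the first $s$ of them. Then $\mathbb P(\mathcal G^c)=O(n^{-4})$. For a node, put $\varepsilon_R=\log n\,(sD(R)^{p+2})^{-1/2}$.

**Lemma 11.** *Suppose that $sh^{p+2}/\log^2n\to\infty$. On $\mathcal G$ and for large $n$, all sides of each node are comparable, and leaves have sides $\asymp h$. If $D(R)\le r$ and all the cuts $c_j$ are admissible, the chosen cut $(j,\hat c)$ has a score within $O(\varepsilon_R)$ of the largest, and $|\hat c-c_j|\lesssim\varepsilon_R^{2/3}$.*

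*Proof.* Each node has at least $\kappa$ populating points, so $P(R)\gtrsim h^p$ and $\Delta^\omega(R)=o(D)$. The empirical median of a longest side is admissible and has $\hat G\gtrsim D$. Admissible cuts along side $i$ have $\hat G\lesssim\ell_i+o(D)$. Thus only sides $\gtrsim D$ are cut, and each child keeps a fixed share of the side. Since $D$ decreases along a path, all sides stay $\gtrsim D$. Leaves have fewer than $2\kappa$ points, so their sides are $\asymp h$.

The claim about scores follows from (5). For the position, replace $\psi_\omega$ by $(\psi_\omega-\mu^\omega(u))/D$, which divides the criterion by $D^2$. Let $Z(c)$ collect the masses and feature integrals of both children, divided by $P(R)$, and let $\hat Z(c)$ be its empirical version. Then $Z$ is bounded and Lipschitz, and $\|\hat Z-Z\|\lesssim\varepsilon_R$. Lemma 7(b), applied to the slab between two cuts, gives

$$\|(\hat Z-Z)(c)-(\hat Z-Z)(c')\|\lesssim\varepsilon_R\big(|c-c'|^{1/2}+\varepsilon_R\big).$$

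The rescaled criterion is a function of $\hat Z$ with bounded first and second derivatives on the relevant set. Its error therefore obeys the same increment bound. Optimality of $\hat c$ and concavity of $q_j$ give $|\hat c-c_j|^2\lesssim\varepsilon_R(|\hat c-c_j|^{1/2}+\varepsilon_R)$, as required. ∎

**Completion of the proof.** Let $\mathcal F$ contain the data, the subsample and the draws at nodes with $D>r$. On an $\mathcal F$-measurable event containing $\mathcal G$, the maximal nodes with $D\le r$ partition the cube into boundedly many boxes $R_0$ of the kind considered above. Condition on $\mathcal F$ in this event. For $x\in R_0$, run the population path with the same draws as the actual path $R_t$, adding fresh draws if needed.

Put $\delta=h\log n$. For a large constant $C_1$, let $\mathcal B_x$ be the event that one of the following occurs on the population path:

1. two scores at a node are within $C_1\delta$ of each other;
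2. a log mass is within $C_1\delta$ of $\log v$;
3. $x$ is within $C_1h\delta$ of the boundary of $L^*(x)$.

Lemma 9, with $R=R'$ and $H$ shifting one coordinate, bounds the probability of the first event by $O(\delta\log^3n)$. Lemma 10(a) bounds the second. The probability of the third has integral $O(\delta)$ over $x$, since the leaves have sides $\asymp h$. The set $\{d_{\min}<C_0h\}$ has volume $O(h)$. Thus

$$\int_{R_0}\mathbb P(\mathcal B_x\mid\mathcal F)\,dx\lesssim h\log^6n .\tag{10}$$

We show by induction that, on $\mathcal G\setminus\mathcal B_x$, the endpoints of $R_t$ and $R_t^*$ differ by $e_t\lesssim h\delta$, with a constant independent of $C_1$. If this holds at depth $t$, the log masses and scores of the two nodes differ by $O(\delta)$, and the relative error in the counts is $O(\delta)$. For large $C_1$, the paths therefore make the same decision on stopping. If they continue, the cuts $c_j$ are admissible: they divide the mass in proportions $\frac12+O(D)$, and $D\lesssim h$ when $P(R_t)\le10v$. By Lemma 11, the same coordinate is cut.

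The population threshold is the midpoint plus $\ell_j^2\zeta_j$, which is $(1+O(D))$-Lipschitz in the endpoints for the maximum norm. Hence

$$e_{t+1}\le(1+CD(R_t))\,e_t+CD(R_t)\,\varepsilon_{R_t}^{2/3}.$$

The $D(R_t)$ are comparable to a geometrically decreasing sequence and are $\gtrsim h$. Since $p\ge2$ and $s\asymp h^{-p-5}$,

$$e_{t+1}\lesssim(\log n)^{2/3}s^{-1/3}h^{(1-p)/3}\lesssim h\delta .\tag{11}$$

As the third event does not occur, $x$ enters corresponding children. This completes the induction.

On $\mathcal G$, Lemma 7(b) and Taylor expansion give

$$T(x)-\mu(x)=\nabla\mu(x)(\operatorname{ctr}L(x)-x)+O(h^2+\kappa^{-1/2}\log n).\tag{12}$$

Here $\kappa^{-1/2}\asymp h^{5/2}$. Replacing $L$ by $L^*$ costs $O(h\delta+h1_{\mathcal B_x})$. Since $p\ge2$, the integral of $1/(d_{\min}d_{\max})$ over $\{d_{\min}\ge C_0h\}$ is $O(\log^2n)$. Lemma 10(b) and (10) now yield

$$\int\mathbb E\,\big\|\mathbb E[T(x)-\mu(x)\mid\mathcal F]\big\|\,dx\lesssim h^2\log^6n .$$

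Jensen's inequality proves the theorem for $N=\infty$. Finally, $\mathbb E\|T(x)-\mu(x)\|^2\lesssim h^2$, so using $N$ trees adds $O(h/\sqrt N)=O(h^2)$. ∎

### A.5 Proof of Theorem 5

Let $X$ be uniform, let $e(z)=(\cos z,\sin z)$, and set

$$Y=(0,e(\vartheta X_1),\dots,e(\vartheta X_p))+Z,\qquad Z\sim N(0,I_{2p+1})\text{ independent of }X.$$

Condition (S1) is clear. Write $w_j\in\mathbb R^2$ for the $j$-th block of $w$. Up to nonzero constants, the functions in (S3) are $\langle w_j,e'\rangle^2e^{-|w|^2}$ and $\langle w_j,e'\rangle\langle w_j,e\rangle e^{-|w|^2}$, with $e,e'$ evaluated at $\vartheta u_j$. They are linearly independent. The vectors $\partial_j\mu(u)$ are orthogonal and have constant positive norm.

This model is a rescaled copy of the model with $\vartheta=1$ restricted to $[0,\vartheta]^p$. For the exact criterion, averages over the $\omega_l$ become integrals against $\nu$. By (8), we can fix $\vartheta$ so small that the exact $q_j$ is positive and uniformly concave on $[\alpha/4,1-\alpha/4]$ for every box. This gives (S2), and the proof of Lemma 11 applies to the exact criterion at all nodes.

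Reflecting an arc about its midpoint preserves the kernel and the law of $Z$. Hence $q_j(c)=q_j(1-c)$, and $c_j=1/2$ exactly. Put $\bar\kappa=n^{2/(p+2)}\log^3n$, and let $\mathcal G$ be the event of Lemma 7(b).

*Case $\kappa\ge\bar\kappa$.* Here $h=(2\kappa/s)^{1/p}\to0$ and $sh^{p+2}\gtrsim\log^3n$. On $\mathcal G$, Lemma 11 places each cut within $O(D\varepsilon_R^{2/3})$ of the midpoint. The same holds if a midpoint is inadmissible, since the node then has $2\kappa(1+O(\varepsilon_R))$ points and all admissible cuts are that close. Summed along a path as in (11), these errors are $o(h)$.

The first side of every leaf is therefore within $o(h)$ of a dyadic interval with length in $[g',g]$, for deterministic powers of two $g'\asymp g\asymp h$. Suppose that $x_1\bmod g\in[g'/8,g'/4]$, which holds on a set of volume $\gtrsim1$. Then the dyadic interval for $L(x)$ starts at the multiple of $g$ just below $x_1$, so $(\operatorname{ctr}L(x))_1-x_1\ge g'/5$. The remainder in (12) is $o(h)$. By orthogonality,

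$$\langle T(x)-\mu(x),\partial_1\mu(x)\rangle\gtrsim h\quad\text{on }\mathcal G .$$

Taking expectations shows that the integrated error is $\gtrsim h\gtrsim n^{-1/(p+2)}$.

*Case $\kappa<\bar\kappa$.* We use the potential nearest neighbors of Lin and Jeon (2006). On $\mathcal G$, the leaf $L(x)$ lies in

$$\mathcal W=\Big\{u:\prod_j|u_j-x_j|\le C\bar\kappa/n\Big\},$$

which has volume $O(\bar\kappa n^{-1}\log^{p-1}n)$. Let $g=\varphi(y^+)-\varphi(y^-)\in\mathcal H$, where $y^\pm=(\pm1,0,\dots,0)$. Then $\mathbb E[g(Y)\mid X]=0$ and $\mathbb E[g(Y)^2\mid X]\gtrsim1$.

Put $\Sigma=\sum_{i\le n}g(Y_i)1\{X_i\in\mathcal W\}$. Condition on everything except the populating responses of a tree. Only the diagonal terms of $\langle T(x),g\rangle\Sigma$ have nonzero mean, so $\mathbb E[\langle T(x),g\rangle\Sigma]\gtrsim1$. The same holds for $\hat\mu_n(x)$. By Bernstein's inequality, $|\Sigma|\lesssim(\bar\kappa\log^pn)^{1/2}$ except with probability $n^{-3}$, and always $|\Sigma|\lesssim n$. Since $\langle\mu(x),g\rangle=0$,

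$$\mathbb E\|\hat\mu_n(x)-\mu(x)\|\gtrsim(\bar\kappa\log^pn)^{-1/2}=n^{-1/(p+2)}(\log n)^{-(p+3)/2}.\qquad∎$$

### A.6 Proof of Corollary 6

The statistic averaged in the leaves enters only in Step 1 of the proof of Theorem 2 and in (12). Both arguments apply to $g(Y)$ and $m_g$ in place of $\varphi(Y)$ and $\mu$, once $\xi=g(Y)$ is added to the definition of $\Delta^\omega$. The bounds on the leaves are unchanged. ∎
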